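# Learning mixtures with noise of unknown shape and scale: moment methods and rank tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time estimator for mixtures whose noise is neither parametric nor independent across coordinates. The noise has two parts. One has an arbitrary unknown symmetric shape and a random scale whose law depends on the component. The other has independent coordinates, with arbitrary centered laws that also depend on the component. For every fixed $\ell$ and all sufficiently large $k\le d^\ell$, the means and weights of $k$ such components in $\mathbb R^d$ can be recovered once the means are slightly perturbed. No separation is assumed. If the shape may be asymmetric, or may vary freely between components, no polynomial number of samples suffices.

## 1 Introduction

Moment methods for mixtures usually deal with noise in one of two ways. They subtract its contribution, which requires a parametric model, or they use moments to which it does not contribute, which requires conditional independence. Hsu and Kakade (2013) carried out the first approach for spherical Gaussians with unequal variances, and pointed to non-spherical noise as a difficulty. We show that their Gaussian can be replaced by a symmetric distribution that is entirely unknown, even when there are many more components than dimensions.

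Let $h\in[k]$ have $\Pr(h=i)=w_i$, and let $\mu_1,\dots,\mu_k\in\mathbb R^d$. We observe independent copies of
$$x=\mu_h+rz+u,$$
where:

- the *shape* $z\in\mathbb R^d$ is independent of $(h,r)$ and has the same law as $-z$;
- the *scale* $r\in\mathbb R$ has an arbitrary law given $h$;
- given $(h,r,z)$, the coordinates of $u$ are independent and have mean zero.

All of these laws are unknown, and are subject only to moment bounds. The goal is to estimate the pairs $(\mu_i,w_i)$.

With $r=\sigma_h$, $z\sim\mathcal N(0,I)$ and $u=0$, this is the model of Hsu and Kakade. It also contains mixtures of product distributions, Gaussian mixtures with covariances $\sigma_i^2\Sigma+D_i$ for unknown $\Sigma$ and diagonal $D_i$, elliptical mixtures with a common scatter matrix and different radial laws, and location-scale mixtures of any symmetric law.

Non-degeneracy is imposed through smoothed analysis.

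**Condition 1 (Perturbed means).** The weights, the law of $z$, the law of $r$ given $h$, and vectors $\mu_i^0$ are fixed arbitrarily. Then $\mu_i=\mu_i^0+\rho\zeta_i$ for independent $\zeta_i\sim\mathcal N(0,I)$. The conditional law of $u$ may be chosen afterwards.

Our main result, Theorem 4, recovers the means and weights in polynomial time for $k_0(\ell)\le k\le d^\ell$, from moments of order at most $4\ell+5$. The noise may exceed the distances between the means by any polynomial factor.

The estimator arranges the moments into matrices in which all cross terms between signal and noise have rank $o(k)$. Such errors can ruin a spectral decomposition. They still allow us to test whether a polynomial identity holds for most components. We use these tests to learn the moments of $z$, one scalar at a time, and then project the noise away.

**Related work.** Polynomial-time algorithms under perturbation are known for polynomially many Gaussians with a known common covariance (Anderson et al., 2014), and for axis-aligned Gaussians and multi-view models (Bhaskara et al., 2014). Ge et al. (2015) treat $O(\sqrt d)$ general Gaussians with perturbed covariances, and Garg et al. (2020) treat random centered Gaussians given exact moments. Agostini et al. (2021) study identifiability for Gaussians with an unknown common covariance.

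Beyond Gaussians, the standard assumption is conditional independence (Hall and Zhou, 2003; Allman et al., 2009). Clustering algorithms allow nonparametric dependent noise, but need separated means (Hopkins and Li, 2018; Kothari et al., 2018). Kalavasis et al. (2026) avoid separation for translates of a known law with slowly decaying characteristic function.

The closest statistical model is the location mixture of an unknown symmetric law (Bordes et al., 2006; Hunter et al., 2007), whose identifiability those papers study on the line for at most three components. That model is a convolution, so its characteristic function factors. Ours is not, because the noise depends on the component. We know of no earlier polynomial-time algorithm for many overlapping components of unknown shape and unequal scales, even when $u=0$.

Several tools are borrowed. The use of unequal block sizes to force products to have low rank comes from arithmetic circuit lower bounds (Nisan and Wigderson, 1997; Limaye et al., 2021). The auxiliary directions in Theorem 2 apply the triad identity of factor analysis (Spearman, 1927). The final step is simultaneous diagonalization (Leurgans et al., 1993), with a leave-one-out analysis as in Bhaskara et al. (2014).

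## 2 Moment-based estimation

For $I\subseteq[d]$, write $x_I=\prod_{j\in I}x_j$ and $\partial_I=\prod_{j\in I}\partial_j$. Define
$$\nu_I=\mathbb E[z_I],\qquad \nu^{(q)}=(\nu_I)_{|I|=q},\qquad s_q(i)=\mathbb E[r^q\mid h=i].$$
We assume $s_2(i)>0$. Symmetry gives $\nu^{(q)}=0$ for odd $q$.

We only take expectations of multilinear polynomials in $x$. Conditioning on $(h,r,z)$ shows that $u$ does not affect them. Thus, for multilinear $f$,
$$\bar f(i):=\mathbb E[f(x)\mid h=i]=\sum_{|I|\text{ even}}\partial_If(\mu_i)\,s_{|I|}(i)\,\nu_I.\tag{1}$$

Let $a=\ell+1$, and let $p$ be the least integer with $N:=p^{a(a+1)}\ge2k$. For large $k\le d^\ell$, we have $N\le4k$. We also have $p^{a+2}=o(d)$, because $(a-1)(a+2)<a(a+1)$. So there is room for all the sets of coordinates chosen below.

Given $T\subseteq[d]$ with $|T|\le12a+4$, fix disjoint blocks of coordinates outside $T$: $a$ *left* blocks of size $p^{a+1}$, and $a+1$ *right* blocks of size $p^a$. Let $\mathsf L(x),\mathsf R(x)\in\mathbb R^N$ be the tensor products of the restrictions of $x$ to the left and right blocks. Put
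$$A=[\mathsf L(\mu_1)|\cdots|\mathsf L(\mu_k)],\qquad B=[\mathsf R(\mu_1)|\cdots|\mathsf R(\mu_k)],$$
and let $W=\operatorname{diag}(w)$ and $D(f)=\operatorname{diag}(\bar f(1),\dots,\bar f(k))$.

**Theorem 1 (Observable moment structure).** *Let $f$ be multilinear of degree at most $2a$ in the coordinates $T$. Define*
$$M(f)=\mathbb E[f(x)\mathsf L(x)\mathsf R(x)^\top],\qquad \Gamma_I=\mathbb E[z_I\mathsf L(z)\mathsf R(z)^\top],$$
$$\lambda_I(f)=\sum_iw_i\,s_{2a+1+|I|}(i)\,\partial_If(\mu_i),\qquad \Gamma(f)=\sum_{I\subseteq T,\ |I|\text{ odd}}\lambda_I(f)\Gamma_I.$$
*Then*
$$M(f)=AWD(f)B^\top+\Gamma(f)+E(f),\qquad \operatorname{rank}E(f)\le2^{|T|+2a+1}N/p.$$

Here and below, only sets with $|I|\le2a$ contribute to such sums.

*Proof.* Replace $x$ by $\mu_h+rz$ and expand. A term is indexed by the set $I\subseteq T$ and the set $S$ of blocks at which the noise is chosen. Writing $x|_b$ for restriction to block $b$, the term is
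$$\mathbb E\Big[z_I\bigotimes_{b\in S}z|_b\Big]\ \otimes\ \sum_iw_i\,s_{|I|+|S|}(i)\,\partial_If(\mu_i)\bigotimes_{b\notin S}\mu_i|_b.\tag{2}$$
The terms with $S=\emptyset$ sum to $AWD(f)B^\top$, by (1). Those in which $S$ contains every block sum to $\Gamma(f)$, by symmetry.

In any other term, suppose $S$ has $e$ left blocks and $e'$ right blocks. Up to reordering rows and columns, (2) is the Kronecker product of an $n_1\times n_2$ matrix and an $(N/n_1)\times(N/n_2)$ matrix, where $n_1=p^{e(a+1)}$ and $n_2=p^{e'a}$. Its rank is at most $N\min(n_1,n_2)/\max(n_1,n_2)$. Since $a$ and $a+1$ are coprime, $n_1=n_2$ would force $(e,e')$ to be $(0,0)$ or $(a,a+1)$. Hence the rank is at most $N/p$. ∎

Call $f$ *clean* if $\lambda_I(f)=0$ whenever $|I|$ is odd. The constant $1$ is clean. Up to errors of low rank, the matrices $M(f)$ of clean polynomials let us add and multiply the diagonal matrices $D(f)$. We now construct a polynomial identity among these diagonal matrices that encodes a linear relation between two moments of $z$.

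Fix sets $J,J'$ of the same even size $q\in[2,2a]$, and a unit vector $(t,t')\in\mathbb R^2$. Choose disjoint sets $\Omega,\Omega'$ of size $4a+2$ outside $J\cup J'$, and let $T=J\cup J'\cup\Omega\cup\Omega'$.

A *candidate* consists of a center $c\in\mathbb R^T$, unit vectors $\omega\in\mathbb R^\Omega$ and $\omega'\in\mathbb R^{\Omega'}$, and the coefficients $\alpha_{S,I}$ below. Write $X=x|_T-c$, $X_\omega=\omega^\top X$ and $X_{\omega'}=\omega'^\top X$. The candidate's *list* consists of
$$F_S(X)=X_S+\sum_{I\subset S,\ |I|\text{ odd}}\alpha_{S,I}X_I,\qquad X_jX_\omega,\qquad X_jX_{\omega'},\qquad X_\omega X_{\omega'}.$$
Here $S$ ranges over the nonempty even subsets of $J$ and of $J'$, and $j$ ranges over $J\cup J'$. Associate formal variables $v_S,g_j,g_j',g_0$ with these polynomials, in that order.

For $y=(y_j)_{j\in J\cup J'}$, define $H_\emptyset=1$ and
$$H_S(y,v)=v_S-\sum_{I\subsetneq S,\ |I|\text{ even}}\partial_IF_S(y)\,H_I(y,v),\qquad Q=tH_J-t'H_{J'}.$$
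The product $Q(y,v)Q(-y,v)$ is even in $y$. Let $2e_0$ bound its degree in $y$, with $e_0$ depending only on $a$. Write the $y$-part of each monomial, in some fixed way, as a product of $e\le e_0$ pairs $y_jy_l$. Replace each pair by $g_jg_l'$, and multiply the monomial by $g_0^{e_0-e}$.

Call the resulting polynomial $P$. Its degree and number of variables are bounded in terms of $a$, and its coefficients are polynomials in $(\alpha,t,t')$. Let $P_i$ be its value when the variable associated with each $f$ in the list is set to $\bar f(i)$.

**Theorem 2 (Identities for the shape).** *For component $i$, put $y=\mu_i|_T-c$, $y_\omega=\omega^\top y$, $y_{\omega'}=\omega'^\top y$, and*
$$\Delta_i=s_q(i)\,(t\nu_J-t'\nu_{J'}).$$

1. *There is a candidate whose list is clean and for which*
$$P_i=\Delta_i\,(y_\omega y_{\omega'})^{e_0}\,Q\big(-y,(\bar F_S(i))_S\big)\qquad\text{for all }i.$$
*Its entries are bounded by a polynomial in $\max_i\|\mu_i\|_\infty$.*
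2. *For every fixed candidate, $P_i$ is a polynomial in $(y_j)_{j\in J\cup J'}$, $y_\omega$ and $y_{\omega'}$ whose coefficients do not depend on the means. The coefficient of $(y_\omega y_{\omega'})^{e_0}$ is $\Delta_i^2$.*

*Proof.* Substitute $v_S=\bar F_S(i)$. Since $\partial_SF_S=1$, equation (1) and induction give $H_S(y,v)=s_{|S|}(i)\nu_S$. Therefore
$$Q(y,v)=\Delta_i\quad\text{identically in }y.\tag{3}$$
With $\Sigma=\mathbb E[zz^\top]$, the other variables take the values
$$g_j=y_jy_\omega+s_2(i)(\Sigma\omega)_j,\qquad g_j'=y_jy_{\omega'}+s_2(i)(\Sigma\omega')_j,\qquad g_0=y_\omega y_{\omega'}+s_2(i)\,\omega^\top\Sigma\omega'.$$

For the first claim, let $c$ be the average of the $\mu_i|_T$ with weights proportional to $w_is_{2a+2}(i)$. This makes $X_jX_\omega$, $X_jX_{\omega'}$ and $X_\omega X_{\omega'}$ clean.

Next, divide the equation $\lambda_I(F_S)=0$ by $\sum_iw_is_{2a+1+|I|}(i)$. It then expresses $-\alpha_{S,I}$ as a weighted average, over the components, of
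$$y_{S\setminus I}+\sum_{I\subsetneq I'\subset S,\ |I'|\text{ odd}}\alpha_{S,I'}\,y_{I'\setminus I}.$$
Solving in decreasing order of $|I|$ makes $F_S$ clean and gives the stated bound.

Finally, choose $\omega$ and then $\omega'$ so that all the terms above that involve $\Sigma$ vanish. Each choice imposes at most $4a+1$ homogeneous linear conditions on $4a+2$ unknowns. Now $g_jg_l'=y_jy_l\,g_0$, so $P_i=g_0^{e_0}Q(y,v)Q(-y,v)$. Apply (3).

For the second claim, set $y_j=0$ for all $j\in J\cup J'$. Then $v_S$, $g_j$ and $g_j'$ are constants, while $g_0$ is $y_\omega y_{\omega'}$ plus a constant. Only monomials with $e=0$ contribute to the coefficient in question. That coefficient is $Q(0,v)^2$, which equals $\Delta_i^2$ by (3). ∎

A candidate has a bounded number of entries, so candidates can be enumerated on a grid. This will determine each $\nu^{(q)}$ up to a scalar. The next theorem shows that this suffices.

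Fix a coordinate $j\ne1$. Outside $\{1,j\}$, choose $a$ left blocks of size $p^{a+1}$ and $a$ right blocks of size $p^{a+2}$, all disjoint. Define $A'$, $B'$ and $M'(f)$ from these blocks as before.

For $I\in\{\emptyset,\{1\},\{j\}\}$ and a nonempty set $S$ of blocks, let $V_{I,S}$ be the first factor of (2), viewed as a matrix with rows indexed by its left blocks. It is never square, since $e(a+1)=e'(a+2)$ has no nonzero solution with $0\le e,e'\le a$. Form two matrices $G_L,G_R$ as follows.

- If $V_{I,S}$ is tall, append the columns of $V_{I,S}\otimes\mathrm{Id}$ to $G_L$, where the identity acts on the other left blocks.
- If it is wide, append the columns of $V_{I,S}^\top\otimes\mathrm{Id}$ to $G_R$, where the identity acts on the other right blocks.

Let $\Pi_L,\Pi_R$ project onto the orthogonal complements of the ranges of $G_L,G_R$.

**Theorem 3 (Moment-based estimator).** *The projectors depend only on $\nu^{(2)},\nu^{(4)},\dots,\nu^{(2a)}$, each up to a nonzero scalar. For $f\in\operatorname{span}\{1,x_1,x_j\}$,*
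$$\Pi_LM'(f)\Pi_R=(\Pi_LA')\,W\operatorname{diag}(f(\mu_1),\dots,f(\mu_k))\,(\Pi_RB')^\top.$$
*For large $k$, both projectors have rank at least $k$, and under Condition 1 the matrices $\Pi_LA'$ and $\Pi_RB'$ almost surely have rank $k$.*

*Proof.* Each $V_{I,S}$ consists of entries of a single $\nu^{(q)}$ with $q\le2a+1$, which gives the first claim. Every term of (2) with $S\ne\emptyset$ is annihilated by one of the projectors. The remaining terms give the formula, since $\bar f(i)=f(\mu_i)$ for affine $f$.

There are at most $3\cdot4^a$ pairs $(I,S)$, and each removes at most a $1/p$ fraction of the dimensions on its side. Both sides have dimension at least $2k$, so at least $k$ remain when $p$ is large. The projectors do not depend on the perturbation, and Lemma 5 gives the last claim. ∎

The values $f(\mu_i)$ are therefore the eigenvalues of an observable matrix pencil. Appendix B combines these steps into an algorithm, LearnMixture, and proves the following guarantee.

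**Theorem 4 (Finite sample bound).** *For each integer $\ell\ge1$ there are constants $k_0$ and $C$ with the following property. Assume Condition 1 and $k_0\le k\le d^\ell$. Let $\Lambda$ be an upper bound, for all $i,j$, on*
$$d,\quad k,\quad \rho,\quad \frac1\rho,\quad \frac1{w_i},\quad \frac1{s_2(i)},\quad \|\mu_i^0\|_\infty,\quad \mathbb E\,r^{8\ell+10},\quad \mathbb E\,z_j^{8\ell+10},\quad \mathbb E\,u_j^{8\ell+10}.$$
*Given $k$, $\Lambda$ and $\varepsilon,\delta\in(0,1)$, LearnMixture uses at most $(\Lambda/\varepsilon\delta)^C$ samples and arithmetic operations. With probability at least $1-\delta$ over the perturbation and the sample, its output satisfies, for some permutation $\pi$,*
$$\|\hat\mu_{\pi(i)}-\mu_i\|_2\le\varepsilon,\qquad|\hat w_{\pi(i)}-w_i|\le\varepsilon\qquad\text{for all }i.$$

## 3 Discussion

**The assumptions on the shape.** We assumed that the shape is symmetric and that it is shared by the components. Neither assumption can simply be removed, even with unlimited computation.

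**Theorem 5.** *Fix $\ell$, $d$ and $k\ge\max(3,d+1)$. Enlarge the model in either of the following ways:*

1. *$z$ is only required to have mean zero;*
2. *$z$ is symmetric given $h$, but its law may depend on $h$.*

*Then for no constant $C$ does any estimator achieve the guarantee of Theorem 4 with $(\Lambda/\varepsilon\delta)^C$ samples, even when $r=1$ and $u=0$.*

The proof is in Appendix A.

**Multi-view methods.** Conditional independence makes all multilinear noise moments vanish. Our proof needs less. The odd ones must vanish, and at each even order the arrays of the different components must be comparable positive multiples of one unknown array. Moments with a repeated coordinate enter only through the sampling error.

**Limitations.** The constants $k_0$ and $C$ are large, and the algorithm is not meant to be practical. Unlike the theorem of Hsu and Kakade, ours uses a random perturbation in place of a deterministic rank condition, and it does not cover small $k$. We also do not know whether two unrelated symmetric shapes can be handled in polynomial time.

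## Appendix A. Lower bounds

*Proof of Theorem 5.* Take equal weights, and base means that include $0,e_1,\dots,e_d$. Fix an integer $q$. In component $i$, let the noise be $z_i^0+Rg$. Here $g\sim\mathcal N(0,I)$, and $z_i^0$ is independent of $g$ with density $2^{-d}(1+f_i)$ on $[-1,1]^d$. Each $f_i$ is a polynomial of degree at most $q$ with integral zero.

In case 1, the $f_i$ are all equal and are orthogonal to linear functions. In case 2, they are arbitrary even polynomials. Draw $f=(f_i)$ uniformly from a small ball in the corresponding linear space, independently of the perturbation.

The moments of orders $2,\dots,q$ of $\mu_h+z_h^0$ form an affine function of $f$, which depends continuously on the means. We claim that it is surjective at the base means. Changing the moment generating functions of the $z_i^0$ by series $\phi_i$ changes that of $\mu_h+z_h^0$ by
$$\frac1k\sum_ie^{\mu_i^\top t}\phi_i(t).$$
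Up to degree $q$, case 1 allows any common $\phi$ that starts in degree at least two, and it is multiplied by an invertible series. Case 2 allows any even $\phi_i$ without constant terms. The image then contains $\phi$ and $(e^{t_j}-1)\phi$ for every such $\phi$, and their lowest terms span all degrees $2,\dots,q$. This proves the claim.

Pair the perturbation $(\zeta_i)$ with $(2\bar\zeta-\zeta_i)$, where $\bar\zeta$ is the average of the $\zeta_i$. The two perturbations have the same law and give the same first moment. Almost surely they give different sets of means.

The image of an absolutely continuous law under a surjective affine map varies continuously, in total variation, with the map. So for small enough $\rho$ we can couple two draws of $f$, each having the prescribed law given $\zeta$, so that with probability at least $0.9$ the two mixtures have bounded means and equal moments through order $q$.

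On this event, Taylor expansion of the translated Gaussian density in $L^1$ shows that the two laws of $x$ are within total variation $O(R^{-q-1})$. Let $R\to\infty$, with $\Lambda=\Theta(R^{8\ell+10})$ and $\varepsilon=\delta=1/\Lambda$. If $q>3C(8\ell+10)$, the two entire samples can be coupled to agree with probability at least $0.9-o(1)$. With probability $1-o(1)$, no output is $\varepsilon$-accurate for both sets of means. The estimator therefore cannot succeed with probability $1-\delta$ in both experiments. ∎

## Appendix B. Learning algorithm and finite sample analysis

### B.1 Notation

By enlarging $\Lambda$, we may take $\varepsilon=\delta=1/\Lambda$. Constants depend only on $\ell$, and $\mathrm{poly}$ denotes a quantity at most $\Lambda^{O(1)}$.

Let $\varsigma_j[X]$ be the $j$-th largest singular value of $X$. Then $\varsigma_{j+1}[X]$ is the distance from $X$ to the matrices of rank at most $j$, and
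$$\varsigma_{j+j'+1}[X+Y]\le\varsigma_{j+1}[X]+\varsigma_{j'+1}[Y].$$

Constants are chosen in the following order.

1. $C_1\ge1$ is given by Lemma 1. It depends only on the degree and number of variables of $P$.
2. Set $m=\lfloor k/(10C_1)\rfloor$ and $C_2=120C_1+2$.
3. Take $k_0$ large. In particular, $k/m\le20C_1$, and $\operatorname{rank}E(f)\le m$ in Theorem 1.
4. Set $\xi_1=\Lambda^{-C_3}$ with $C_3$ large. No occurrence of $\mathrm{poly}$ depends on $C_3$.

For $\xi\le\xi_1$, write $\theta=\xi^8$ and $\tau=\tau(\xi)=\theta^{C_2+1}$. Put $\xi_2=\tau(\xi_1)^6$.

All blocks and nets below are fixed in advance, and there are $\mathrm{poly}$ many choices of blocks. By Lemma 5 and elementary Gaussian bounds, the following hold with probability at least $1-1/(3\Lambda)$:

- $\|\mu_i\|\le\mathrm{poly}$ for all $i$, and $|\mu_{i1}-\mu_{i'1}|\ge1/\mathrm{poly}$ for $i\ne i'$;
- each matrix $A$, $B$, $\Pi_LA'$ and $\Pi_RB'$ has $\varsigma_k\ge1/\mathrm{poly}$.

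By Chebyshev's inequality, $\mathrm{poly}/\tau(\xi_2)^4$ samples estimate all multilinear moments of order at most $4a+1$ to within $\tau(\xi_2)^2$, with probability at least $1-1/(3\Lambda)$. Call the intersection of these events $\mathcal E$. We write $\hat M$ and $\hat M'$ for the empirical matrices.

### B.2 Algorithm

Let $Z$ be the pseudoinverse of a best rank-$(k-m)$ approximation of $\hat M(1)$. Given a candidate, obtain a matrix $\hat P$ from $P$ by replacing each monomial, in variables associated with $f_1,\dots,f_e$, by
$$\hat M(1)\,Z\hat M(f_1)\cdots Z\hat M(f_e),$$
with the factors in any fixed order.

> **Test$(J,J',t,t',\xi)$.** Search a $\tau^2$-net of the candidates with entries at most $\mathrm{poly}$. Accept if some candidate satisfies both conditions:
>
> (T1) $\varsigma_{k+2m+1}[\hat M(1)\,|\,\hat M(f)]\le\tau$ for every $f$ in its list;
>
> (T2) $\varsigma_{C_1m+1}[\hat P]\le\tau$.

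> **LearnMixture.**
>
> 1. For $q=2,4,\dots,2a$, run Test$(J,J,1,0,\xi_1)$ on every $J$ of size $q$.
>    - If all are accepted, set $\hat\nu^{(q)}=0$.
>    - Otherwise fix a rejected set $J'$. For each $J$, find $(t,t')$ in a $\tau(\xi_2)^3$-net of the circle for which Test$(J,J',t,t',\xi_2)$ accepts. Let $\hat\nu^{(q)}$ be the array of ratios $t'/t$, normalized to unit length.
> 2. For each $j\ne1$, build $\hat G_L,\hat G_R$ from these arrays, using zero at odd orders. Let $\hat\Pi_L,\hat\Pi_R$ project away from their left singular vectors with singular value above $\sqrt{\xi_1}$.
> 3. Let $U,V$ hold the top $k$ left and right singular vectors of $\hat\Pi_L\hat M'(1)\hat\Pi_R$. Put $Y(f)=U^\top\hat\Pi_L\hat M'(f)\hat\Pi_RV$. For $f=x_1$ and $f=x_1+\kappa x_j$, sort the real parts of the eigenvalues of $Y(f)Y(1)^{-1}$. Read the two lists as $\hat\mu_{i1}$ and $\hat\mu_{i1}+\kappa\hat\mu_{ij}$. Here $\kappa=1/\mathrm{poly}$ is specified in B.6.
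> 4. Using any one $j$, build $\hat A',\hat B'$ from the $\hat\mu_i$. Let $\hat w$ be the diagonal of
> $$(\hat\Pi_L\hat A')^\dagger\,\hat\Pi_L\hat M'(1)\hat\Pi_R\,\big((\hat\Pi_R\hat B')^\dagger\big)^\top.$$

All nets have bounded dimension and inverse polynomial mesh, so the running time is polynomial in $\Lambda$.

### B.3 Polynomials in the moment matrices

**Lemma 1.** *Assume $\mathcal E$, and let $\eta$ be smaller than a suitable $1/\mathrm{poly}$. Suppose $\|\hat M(1)-M(1)\|\le\eta$, and*
$$\varsigma_{7m+1}[\hat M(f)-AWD(f)B^\top]\le\eta$$
*for every $f$ in the list. Then $\|Z\|\le\mathrm{poly}$ and*
$$\varsigma_{C_1m+1}\big[\hat P-AW\operatorname{diag}(P_1,\dots,P_k)B^\top\big]\le\mathrm{poly}\cdot\eta.$$

*Proof.* Write $X\approx Y$ if $X-Y$ is a matrix of rank $O(m)$ plus a matrix of norm at most $\mathrm{poly}\cdot\eta$. This relation is preserved by a bounded number of sums and products of matrices of norm at most $\mathrm{poly}$. The constant in the rank depends only on the number of operations.

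The matrix $M(1)$ differs from $AWB^\top$ by rank at most $m$. Hence
$$\varsigma_{k-m}[\hat M(1)]\ge\varsigma_k[AWB^\top]-\eta\ge1/\mathrm{poly},\qquad \varsigma_{k+m+1}[\hat M(1)]\le\eta.$$
The first inequality bounds $\|Z\|$. The matrix $\hat M(1)Z\hat M(1)$ is the rank-$(k-m)$ truncation of $\hat M(1)$, so the second gives $\hat M(1)Z\hat M(1)\approx\hat M(1)$. Thus
$$AWB^\top ZAWB^\top\approx AWB^\top.$$
Multiplying by $(AW)^\dagger$ on the left and $(B^\top)^\dagger$ on the right gives $B^\top ZAW\approx\mathrm{Id}_k$. Therefore
$$\hat M(1)Z\hat M(f_1)\cdots Z\hat M(f_e)\approx AWD(f_1)\cdots D(f_e)B^\top.$$
Sum over the monomials of $P$. ∎

### B.4 Correctness of the test

**Lemma 2.** *Outside an event of probability at most $1/(3\Lambda)$, the following holds on $\mathcal E$. Every call to Test that the algorithm can make accepts if $|t\nu_J-t'\nu_{J'}|\le\tau^2$, and rejects if $|t\nu_J-t'\nu_{J'}|\ge\xi$.*

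*Proof. Acceptance.* Take the candidate of Theorem 2(1). Its list is clean, so $[M(1)\,|\,M(f)]$ has rank at most $k+2m$. Also $|P_i|\le\mathrm{poly}\cdot\tau^2$ for all $i$. Together with Lemma 1, this shows that the statistics in (T1) and (T2) are at most $\mathrm{poly}\cdot\tau^2$.

The matrix $Z$ does not depend on the candidate, so both statistics are $\mathrm{poly}$-Lipschitz in the candidate. At the nearest net point they are still at most $\mathrm{poly}\cdot\tau^2\le\tau$.

*The exceptional event.* Fix a call with $|t\nu_J-t'\nu_{J'}|\ge\xi$, and fix a candidate in the net. Jensen's inequality gives $s_q(i)\ge\Lambda^{-q/2}$. By Theorem 2(2), each $P_i$ is therefore a polynomial with a coefficient of size at least $\theta^{1/4}/\mathrm{poly}$. Its variables are independent Gaussians of variance $\rho^2$. Lemma 4 gives
$$\Pr(|P_i|<\sqrt\theta)\le\theta^{c_0}$$
for a constant $c_0>0$.

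The $P_i$ are independent across $i$. So the probability that at least $m$ of them are smaller than $\sqrt\theta$ in magnitude is at most $2^k\theta^{c_0m}\le\theta^{c_0m/2}$. There are $\theta^{-O(1)}$ pairs of a call and a candidate, with an exponent independent of $k_0$. For large $k_0$, the union of these events has probability at most $\theta$.

Exclude this union for both values of $\xi$. Also exclude the exceptional event of Lemma 6, for each $(J,J')$ and both values of $\xi$. The total probability is at most $\mathrm{poly}\cdot\xi_1^8\le1/(3\Lambda)$.

*Rejection.* Suppose that a candidate passes both conditions. By (T1) and Theorem 1, every $f$ in its list satisfies
$$\varsigma_{k+4m+1}\big[AWB^\top\,\big|\,AWD(f)B^\top+\Gamma(f)\big]\le2\tau.$$
Multiply on the right by
$$\begin{pmatrix}(B^\top)^\dagger W^{-1}&-(B^\top)^\dagger D(f)B^\top\\0&\mathrm{Id}\end{pmatrix},$$
which has norm at most $\mathrm{poly}$. This yields
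$$\varsigma_{k+4m+1}[A\,|\,\Gamma(f)]\le\mathrm{poly}\cdot\tau<\theta^{C_2}.$$
Lemma 6 then gives $\varsigma_{6m}[\Gamma(f)]<\theta$. So Lemma 1 applies with $\eta=2\theta$, and with (T2) it gives
$$\varsigma_{2C_1m+1}[AW\operatorname{diag}(P_1,\dots,P_k)B^\top]\le\mathrm{poly}\cdot\theta.$$
Cancel $AW$ and $B^\top$. At least $k-2C_1m\ge m$ indices have $|P_i|\le\mathrm{poly}\cdot\theta<\sqrt\theta$. Outside the exceptional event, this forces $|t\nu_J-t'\nu_{J'}|<\xi$. ∎

From now on, assume $\mathcal E$ and the conclusion of Lemma 2.

### B.5 Estimation of the shape

**Lemma 3.** *For each even $q\in[2,2a]$, there are scalars $b_q,b_q'$ with $|b_q'|\le\mathrm{poly}$ such that*
$$\|\hat\nu^{(q)}-b_q\nu^{(q)}\|\le\mathrm{poly}\cdot\xi_1,\qquad\|\nu^{(q)}-b_q'\hat\nu^{(q)}\|\le\mathrm{poly}\cdot\xi_1.$$

*Proof.* If every first call accepts, then $|\nu_J|<\xi_1$ for all $J$, and we take $b_q=b_q'=0$.

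Otherwise $|\nu_{J'}|>\beta:=\tau(\xi_1)^2$, and $\xi_2=\beta^3$. For each $J$, some point of the net on the circle satisfies $|t\nu_J-t'\nu_{J'}|\le\tau(\xi_2)^2$ and is accepted. Any accepted point satisfies $|t\nu_J-t'\nu_{J'}|<\beta^3$. Since $t^2+t'^2=1$ and $|\nu_J|\le\mathrm{poly}$, it has $|t|\ge\beta/\mathrm{poly}$. Hence
$$\left|\frac{t'}t-\frac{\nu_J}{\nu_{J'}}\right|\le\mathrm{poly}\cdot\beta.$$
The array of true ratios has norm at least one. After normalization, $\hat\nu^{(q)}$ is thus within $\mathrm{poly}\cdot\beta$ of $\pm\nu^{(q)}/\|\nu^{(q)}\|$. Take $b_q'=\pm\|\nu^{(q)}\|$ and $b_q=1/b_q'$. ∎

### B.6 Overall error analysis

*Proof of Theorem 4.* Call an error *small* if its norm is at most $\mathrm{poly}\cdot\sqrt{\xi_1}$. Fix $j$.

By construction, $\|\hat\Pi_L\hat G_L\|\le\sqrt{\xi_1}$. The second inequality of Lemma 3 then shows that $\hat\Pi_LG_L$ is small. The first inequality gives $\|\Pi_L\hat G_L\|\le\mathrm{poly}\cdot\xi_1$. The directions removed by $\hat\Pi_L$ have singular values above $\sqrt{\xi_1}$, so $\Pi_L(\mathrm{Id}-\hat\Pi_L)$ is small. It follows that
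$$\varsigma_k[\hat\Pi_LA']\ge\varsigma_k[\Pi_L\hat\Pi_LA']\ge\varsigma_k[\Pi_LA']-\mathrm{poly}\cdot\sqrt{\xi_1}\ge1/\mathrm{poly}.$$
The same statements hold on the right.

Every noise term of (2) is therefore small after projection. For $f\in\{1,x_1,x_j\}$,
$$\hat\Pi_L\hat M'(f)\hat\Pi_R=(\hat\Pi_LA')\,WD(f)\,(\hat\Pi_RB')^\top+\text{small}.\tag{4}$$
In particular, $\varsigma_k[Y(1)]\ge1/\mathrm{poly}$. So the square matrices $A_0=U^\top\hat\Pi_LA'$ and $V^\top\hat\Pi_RB'$ have inverses of norm at most $\mathrm{poly}$, and
$$Y(f)Y(1)^{-1}=A_0D(f)A_0^{-1}+\text{small}.$$

Choose $\kappa=1/\mathrm{poly}$ so that $\kappa\max_i\|\mu_i\|$ is at most a quarter of the lower bound on the gaps between the $\mu_{i1}$. Then the numbers $\mu_{i1}+\kappa\mu_{ij}$ are separated by $1/\mathrm{poly}$ and have the same order as the $\mu_{i1}$.

By the Bauer–Fike theorem (Stewart and Sun, 1990), every eigenvalue of $A_0DA_0^{-1}+E$, with $D$ diagonal, lies within $\|A_0\|\|A_0^{-1}\|\|E\|$ of a diagonal entry of $D$. Here the resulting discs are disjoint, so by continuity each contains exactly one eigenvalue. Step 3 thus recovers every coordinate of every mean with small error, in an order that does not depend on $j$.

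The errors in $\hat A'$ and $\hat B'$ are then small. Equation (4) with $f=1$ shows that the error in $\hat w$ is small as well. For large $C_3$, all these errors are at most $1/\Lambda$. The three failure probabilities sum to at most $1/\Lambda$. ∎

## Appendix C. Probability inequalities

We use the inequality of Carbery and Wright (2001). If $F$ is a nonzero polynomial of degree at most $e$ in a nondegenerate Gaussian vector, then for every $\eta>0$,
$$\Pr\big(|F|\le\eta\,(\mathbb EF^2)^{1/2}\big)\le O(e)\,\eta^{1/e}.$$

**Lemma 4.** *Let $F$ be a polynomial of degree at most $e=O(1)$ in $O(1)$ independent Gaussians, each with variance $\rho^2$ and mean at most $\mathrm{poly}$ in magnitude. If $F$ has a coefficient of magnitude at least $\beta$, then*
$$\Pr(|F|\le\eta)\le\mathrm{poly}\cdot(\eta/\beta)^{1/e}.$$

*Proof.* The change to standard Gaussian variables and its inverse have coefficients at most $\mathrm{poly}$. So in standard variables, some coefficient of $F$ has magnitude at least $\beta/\mathrm{poly}$. Norms on this space of bounded dimension are equivalent, which gives $(\mathbb EF^2)^{1/2}\ge\beta/\mathrm{poly}$. Apply the Carbery–Wright inequality. ∎

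**Lemma 5.** *Let $\mathsf T(x)$ be the tensor product of the restrictions of $x$ to $e=O(1)$ disjoint blocks. For a fixed proper subspace $\mathcal V$,*
$$\Pr\big(\operatorname{dist}(\mathsf T(\mu_i),\mathcal V)\le\eta\big)\le O(\Lambda)\,\eta^{1/e}.$$
*For a fixed orthogonal projector $\Pi$ of rank at least $k$,*
$$\Pr\Big(\varsigma_k\big[\Pi\mathsf T(\mu_1)|\cdots|\Pi\mathsf T(\mu_k)\big]\le\eta/\sqrt k\Big)\le O(k\Lambda)\,\eta^{1/e}.$$

*Proof.* Choose a unit vector $v\perp\mathcal V$. The polynomial $v^\top\mathsf T(\mu_i^0+\rho\zeta_i)$ is multilinear in $\zeta_i$. Its part of degree $e$ has $L^2$ norm $\rho^e$ and is orthogonal to the other parts. The Carbery–Wright inequality gives the first claim.

For the second, condition on the other means and take $\mathcal V=\ker\Pi+\operatorname{span}\{\mathsf T(\mu_{i'}):i'\ne i\}$. The least singular value of a matrix with $k$ columns is at least $k^{-1/2}$ times the least distance from a column to the span of the others. Take a union bound over $i$. ∎

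The coefficients $\lambda_I(f)$ depend on the means, so the last lemma must hold uniformly over them.

**Lemma 6.** *Fix $T$ and the blocks of Theorem 1, and let $\theta$ be smaller than a suitable $1/\mathrm{poly}$. Outside an event of probability at most $\theta$, the following holds whenever $\|A\|\le1/(2\theta)$. For all $\Gamma=\sum_I\lambda_I\Gamma_I$ with $|\lambda_I|\le1/\theta$,*
$$\varsigma_{6m}[\Gamma]\ge\theta\quad\Longrightarrow\quad\varsigma_{k+5m}[A\,|\,\Gamma]\ge\theta^{C_2}.$$

*Proof.* First fix $\Gamma$ with $\varsigma_{6m}[\Gamma]\ge\theta/2$, and let $U$ hold its top $6m$ left singular vectors. Reveal the columns of $A$ in order. Call a column *bad* if it is within $\theta$ of the span of $U$ and the earlier columns.

That span is proper, because $k+6m\le N$. By Lemma 5, each column is bad with conditional probability at most $\theta^{1/(2a)}$. So the probability of at least $m/2$ bad columns is at most $2^k\theta^{m/(4a)}\le\theta^{m/(8a)}$.

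Suppose there are fewer, and delete them from $[U\,|\,A]$. Between $k+11m/2$ and $2k$ columns remain. By Gram–Schmidt, the singular values of the remaining matrix have product at least $\theta^k$, and each is at most $1/\theta$. If the $(k+5m)$-th of them is $\sigma\le1$, then
$$\theta^k\le\theta^{-2k}\sigma^{m/2}.$$
Hence $\varsigma_{k+5m}[A\,|\,U]\ge\theta^{6k/m}\ge\theta^{C_2-2}$. Since $U$ equals $\Gamma$ times a matrix of norm at most $2/\theta$, we obtain
$$\varsigma_{k+5m}[A\,|\,\Gamma]\ge\theta^{C_2-1}/2.$$

The matrices $\Gamma_I$ are bounded in number, have norm at most $\mathrm{poly}$, and do not depend on the perturbation. So the family in the statement has a fixed $\theta^{C_2}$-net in spectral norm, of size $\theta^{-O(1)}$. For large $k_0$, a union bound over the net has failure probability at most $\theta$.

If $\varsigma_{6m}[\Gamma]\ge\theta$, the nearest net point has $\varsigma_{6m}\ge\theta/2$. Therefore
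$$\varsigma_{k+5m}[A\,|\,\Gamma]\ge\theta^{C_2-1}/2-\theta^{C_2}\ge\theta^{C_2}.\qquad∎$$
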